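# Fully Decentralized Learning of Robust Correlated Equilibria in Õ(1/ε) Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov games with model uncertainty describe competing players who each guard against the worst transition kernel in an uncertainty set. Given an oracle for worst-case expectations, the robust V-learning algorithm of Ma, Chen, Zou and Zhou (2023) finds an $\epsilon$-approximate robust correlated equilibrium in $\widetilde O(SA^2H^5p_{\min}^{-2}\epsilon^{-2})$ episodes, provided that the uncertainty sets have small diameter. In this work, we remove the diameter condition and lower the exponent of $1/\epsilon$ from two to one, while keeping the algorithm fully decentralized. For $m$ players, our algorithm needs $\widetilde O((mA)^9H^3p^{-1}\epsilon^{-1})$ episodes, where $p$ is the smallest probability of visiting a state under uniform play. The players have no communication channel and never see each other's actions or rewards. A variant attains the rate $\epsilon^{-1}$ without any exploration assumption, up to an error proportional to the uncertainty level. The exponents of $\epsilon$ and $p$ are optimal even among centralized algorithms, and this rate requires a polynomial dependence on $m$.

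**Keywords:** robust Markov games, robust correlated equilibrium, decentralized learning, episode complexity

## 1 Introduction

Markov games (Littman, 1994) model several players who jointly drive a common state while each collects its own reward. A standard learning target is the correlated equilibrium (CE), a joint policy under which no player gains by altering its recommended actions. V-learning (Jin et al., 2021) finds an approximate CE in a fully decentralized way, at a cost that does not scale with the number of joint actions.

When the transition kernel is only known to lie in an uncertainty set, each player evaluates a policy by its worst-case return. Ma et al. (2023) introduced the corresponding robust CE and extended V-learning to it. In their model, rewards are deterministic. An oracle returns the worst-case expectation of a value table at the visited state and joint action, with error at most $\mathfrak e$. With $S$ states, $A$ actions per player, horizon $H$ and $K$ episodes, their Theorems 12 and 13 bound the equilibrium gap by

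$$
5DSH^2+\widetilde O\Big(\sqrt{SA^2H^5/K}+H\mathfrak e\Big)
\qquad\text{and}\qquad
\widetilde O\bigg(\frac{\sqrt{SA^2H^5/K}+H\mathfrak e}{p_{\min}-HD}\bigg).
\tag{1}
$$

Here $D$ is the uncertainty diameter and $p_{\min}$ is the smallest state visitation probability. The second bound needs $D<p_{\min}/H$, and they ask whether the requirement on $D$ can be relaxed.

Since the oracle already averages over the next state, the rate $K^{-1/2}$ in (1) comes from the players' own randomization. Classical faster methods use expected payoffs under mixed strategies, which are sums over $A^m$ joint actions. Decentralized players also cannot simply pool their observations. A player whose feedback does not depend on the others can never learn anything from them. This leads to **the two goals of this work**: (i) to handle uncertainty sets of any diameter; and (ii) to reach the rate $K^{-1}$ in every game, with polynomial dependence on $m$, using only each player's own feedback.

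### 1.1 Our Contributions

- We give a procedure that finds an $\epsilon$-CE of any normal-form game in $\widetilde O((mA)^9/\epsilon)$ rounds of play (Theorem 5). Each player sees only its own realized payoff and uses only private randomness. The players coordinate through the effects of their actions on each other's payoffs, and every round spent on this is counted.

- For arbitrary rectangular uncertainty sets, we obtain a Markov robust CE in $\widetilde O((mA)^9H^3p^{-1}\epsilon^{-1})$ episodes (Theorem 7). Without an exploration assumption, we obtain the rate $K^{-1}$ with a residual term of at most $DSH^2/2$ (Theorem 6).

- We complement these results with lower bounds (Theorem 9). They show that decentralization costs nothing in the exponents of $\epsilon$ and $p$.

The factor $(mA)^9$ is not optimized, so the fast rate improves on (1) only when $\epsilon$ is below an inverse polynomial in the problem size. For larger $\epsilon$, a simple variant improves the second bound in (1) for all parameter values (Proposition 8).

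### 1.2 Related Work

**Robust Markov games:** Most later work replaces the oracle by sampled transitions. Shi et al. (2024) obtain $\epsilon^{-2}$ sample bounds that scale with $A^m$, and the online bounds of Farhat et al. (2025) also depend on the joint action space. For coarse correlated equilibria, Jiao and Li (2024) avoid this dependence for contamination sets at rate $\epsilon^{-2}$. Wang (2026) avoids it for total-variation sets at rate $\epsilon^{-4}$. Sampling noise rules out a rate better than $\epsilon^{-2}$ in those models. We keep the model of Ma et al. (2023) and, like them, do not count the cost of building the oracle. Backward induction with replay of earlier policies is taken from Daskalakis et al. (2023), Cui et al. (2023) and Wang et al. (2023).

**Computation of correlated equilibria:** Regret minimization needs a number of pure payoff queries of order $\epsilon^{-2}$ (Goldberg and Roth, 2013; Hart and Nisan, 2018). The fast dynamics of Anagnostides et al. (2022) require expected payoffs. So does the cutting-plane method of Papadimitriou and Roughgarden (2008), which builds on Hart and Schmeidler (1989). One of our subroutines is a sampled version of that method.

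**Coordination through play:** Actions can carry messages when they are observed (Hart and Mansour, 2010), or when they cause collisions in a multiplayer bandit (Boursier and Perchet, 2019). Marden et al. (2014) coordinate through payoffs under an interdependence assumption on the game. We make no such assumption. We know of no earlier payoff-based decentralized guarantee that is polynomial in $m$ and has an exponent of $1/\epsilon$ below two, even for $H=1$.

## 2 Preliminaries of Markov Games

An episodic Markov game has $m$ players, horizon $H$ and a state space of size $S$. Each player has action set $[A]$. Smaller action sets are padded with copies, which only enlarges the class of deviations. A joint action is written $a=(a^j,a^{-j})$. At step $h$, player $j$ receives a deterministic reward $r_h^j(s,a)\in[0,1]$. A Markov joint policy $\pi$ draws $a\sim\pi_h(\cdot|s)$ afresh at each step and recommends $a^j$ to player $j$.

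**Definition 1 (Stochastic Modification)** *A modification $\phi$ of player $j$ replaces its recommended action by a random action. The law of this action may depend on the recommendation, the states so far and the earlier joint actions. The modified policy is denoted by $\phi\circ\pi$.*

For a map $\psi:[A]\to[A]$ and a given player $j$, write $\psi\circ a=(\psi(a^j),a^{-j})$. In a normal-form game with payoffs $u^j$, the gap of a distribution $\mu$ for player $j$ is

$$
\operatorname{gap}^j(\mu)=\max_\psi\ \mathbb E_{a\sim\mu}\big[u^j(\psi\circ a)-u^j(a)\big].
$$

We call $\mu$ an $\epsilon$-CE if all these gaps are at most $\epsilon$.

## 3 Markov Games with Model Uncertainty

### 3.1 Robust Correlated Equilibrium

Each triple $(h,s,a)$ has an arbitrary nonempty set $\mathcal P_h(s,a)$ of next-state distributions. Let $\mathcal P$ be their product, and define

$$
\boldsymbol V^j_{\pi,h}(s)=\inf_{P\in\mathcal P}\mathbb E\Big[\sum_{\ell=h}^H r^j_\ell(s_\ell,a_\ell)\,\Big|\,s_h=s,\pi,P\Big],
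\qquad
\sigma_{h,s,a}(V)=\inf_{P\in\mathcal P_h(s,a)}\langle P,V\rangle .
$$

Markov policies satisfy the robust Bellman equation (Iyengar, 2005):

$$
\boldsymbol V^j_{\pi,h}(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\big[r_h^j(s,a)+\sigma_{h,s,a}(\boldsymbol V^j_{\pi,h+1})\big].
\tag{2}
$$

**Definition 2 (Robust CE)** *Let $\operatorname{Gap}(\pi,s)=\max_j\sup_\phi\big[\boldsymbol V^j_{\phi\circ\pi,1}(s)-\boldsymbol V^j_{\pi,1}(s)\big]$. A policy $\pi$ is an $\epsilon$-robust CE if $\max_s\operatorname{Gap}(\pi,s)\le\epsilon$.*

### 3.2 Learning Protocol

During training, the next state is drawn from a member of $\mathcal P_h(s,a)$ that the environment may select using the entire past. All players see the state. Apart from the state and its own action, player $j$ sees a single number. For a table $V\in[0,H]^S$ of its choice, this number is

$$
r_h^j(s,a)+\widehat\sigma_{h,s,a}(V),
$$

up to an arbitrary perturbation of size at most $\eta$. Here $\widehat\sigma$ is a fixed map with $|\widehat\sigma-\sigma|\le\mathfrak e$.

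The case $\eta=0$ is the feedback used by Ma et al. (2023). Allowing $\eta>0$ also covers estimators whose error changes from call to call. We write

$$
\xi=2\mathfrak e+26m^2\eta .
$$

The players know $m,A,S,H,\mathfrak e,\eta$ and their own indices. All of them follow the prescribed algorithm during training.

**Definition 3** *We use the following quantities.*

- *Uncertainty diameter: $D$ is the supremum of $\|P-P'\|_\infty$ over all $h,s,a,a'$, $P\in\mathcal P_h(s,a)$ and $P'\in\mathcal P_h(s,a')$.*
- *Uncertain mass: with $\underline P_h(s'|s,a)=\inf_{P\in\mathcal P_h(s,a)}P(s')$, let $\rho=\max_{h,s,a}\big(1-\sum_{s'}\underline P_h(s'|s,a)\big)$.*
- *State exploration: $p$ is the largest number such that $\mathbb P(s_h=s\mid\text{earlier episodes})\ge p$ for all $h$ and $s$, whenever the players act uniformly at random before step $h$.*

The quantity $p_{\min}$ in (1) is the smallest visitation probability over all states, steps and episodes of robust V-learning. The next result shows that our parameters are at least as favorable as those in (1).

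**Proposition 4** *We have $\rho\le SD$. If the initial states are drawn independently from a fixed law, then $p\ge p_{\min}-HD$. If the training kernel is also fixed, then $p\ge p_{\min}$.*

## 4 Decentralized Robust Script Learning

### 4.1 Algorithm Design

We first treat a repeated normal-form game with payoffs in $[0,1]$. Each player observes its own payoff with an arbitrary error of size at most $\theta$, and clips the observation to $[0,1]$. Fix a power of two $n\ge2$ and an integer $\iota\ge\ln(mn)$.

**Scripts and probes.** A *script* $z=(z_1,\dots,z_n)$ is a list of joint actions, identified with the uniform distribution on its rows. Player $j$ stores only its own column $z^j$.

A *$j$-probe* of $z$ plays the script $A$ times. In repetition $c$, player $j$ plays $c$ throughout and the others follow their columns. This takes $An$ rounds and shows player $j$ the table

$$
U^j(z)=\big(u^j(c,z_t^{-j})\big)_{t\in[n],\,c\in[A]}
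$$

with entrywise error at most $\theta$.

**Signalling.** A *record* $(i,j,w,w')$ consists of a sender $i$, a listener $j$ and two $j$-probed scripts that agree outside column $i$. It is *audible* if the two observed tables differ by more than $4\theta$ in some entry. Only the listener observes whether this is so. The *influence graph* has an edge $i\to j$ for each audible record. Let $\operatorname{Anc}(j)$ be the set of players with a path to $j$, including $j$. Let $C(j)$ be the strongly connected component of $j$.

In a *sweep*, every player holds a bit and every record is replayed as a $j$-probe. The sender uses its column of $w$ for bit 0 and its column of $w'$ for bit 1. A *broadcast* consists of $m^2$ sweeps and delivers to each player one bit from each of its ancestors (Lemma 13).

**Repairing a component.** For a component $C$, let $d=|C|A^2$ and define $g(a)\in\mathbb R^d$ and $Y\subset\mathbb R^d$ by

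$$
g(a)^j_{b,c}=\mathbf 1\{a^j=b\}\big(u^j(c,a^{-j})-u^j(a)\big),
\qquad
Y=\Big\{y\ge0:\ \sum_{j\in C}\max_b\sum_c y^j_{b,c}\le1\Big\}.
$$

For $y\in Y$, complete the matrix $y^j$ to a stochastic matrix by increasing its diagonal. Let $x^j(y)$ be a stationary distribution of the result. All ties below are broken by a common deterministic rule.

> **Algorithm 1: Repair of script $z$ by component $C$**
>
> 1. Set $Y_1=Y$ and $M=128mA^2\iota$. For $k=1,\dots,M$:
>    - Let $y_k$ be the centroid of $Y_k$. Form $w^k$ from $z$ by redrawing every entry of every column $j\in C$ independently from $x^j(y_k)$.
>    - Each $j\in C$ probes $w^k$ and rounds its observations down to multiples of $1/n$. These give its block of the estimate $\hat g_{k,t}$ of $g(w^k_t)$. The members broadcast their blocks of $G_k=\sum_t\hat g_{k,t}$.
>    - If $\langle y_k,G_k\rangle\le3+2n\theta$, make the *cut* $Y_{k+1}=\{y\in Y_k:\langle y-y_k,G_k\rangle\ge0\}$. Otherwise set $Y_{k+1}=Y_k$.
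> 2. Choose a probability vector $\lambda$ on $[M]$ that minimizes $\max_{y\in Y}\langle y,\sum_k\lambda_kG_k\rangle$. Give the interval $I=[n]$ the weight vector $\lambda_I=\lambda$. Call an interval *fractional* if its weight vector has at least two nonzero entries.
> 3. Repeat $\log_2n$ times:
>    - Halve every fractional interval. Both halves inherit its weight vector.
>    - Broadcast $G_{k,I}=\sum_{t\in I}\hat g_{k,t}$ for all $k$ and all new intervals $I$.
>    - Consider the polytope of probability vectors on the new intervals that preserve their total $\sum_{I,k}\lambda_{I,k}G_{k,I}$. Replace their weights by a vertex of this polytope.
> 4. For each interval $I$, take an index $k$ with $\lambda_{I,k}>0$ and set $w_t=w^k_t$ for $t\in I$. Output $w$.

The output agrees with $z$ outside $C$, so the other players need not know that a repair took place. However, a repair may change their payoffs. The next algorithm turns each noticeable change into an edge of the influence graph.

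> **Algorithm 2: Decentralized stage solver**
>
> Start with any script $z$ and no records. For epoch $e=1,\dots,2m-1$:
>
> 1. Identify the components by broadcasts. In epoch 1, every component is *active*. Later, a component is active if one of its members is the listener of an audible record created in epoch $e-1$. One more broadcast tells the members whether this is so.
> 2. Every active component runs Algorithm 1 on $z$. When $j$ probes a script $w^k$, the players outside $C(j)$ follow $z$. Let $z'$ consist of the repaired columns of active components and the old columns of the others.
> 3. For $j\in[m]$ and $0\le i\le m$, let $z[j,i]$ take the columns in $C(j)\cup\{1,\dots,i\}$ from $z'$ and the rest from $z$. Perform a $j$-probe of each $z[j,i]$. Add the records $(i,j,z[j,i-1],z[j,i])$ for all $i,j\in[m]$.
> 4. Set $z\leftarrow z'$.
>
> Finally, every player probes $z$. Output $z$.

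Every step is padded to its worst-case length, and inactive players still take part in probes and relay bits. The schedule therefore depends only on $m,A,n$ and $\iota$.

We now return to the Markov game. For a budget of $K$ episodes and a failure probability $\delta$, set $\iota=\lceil\ln(4m^2SHK/\delta)\rceil$.

> **Algorithm 3: Backward pass with a list $\Pi$ of policies and block size $B$**
>
> Set $V^j_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Let $Q^j_h(s,a)$ be $r^j_h(s,a)+\widehat\sigma_{h,s,a}(V^j_{h+1})$ clipped to $[0,H]$.
> 2. For each policy in $\Pi$, play a block of $B$ episodes that follow it before step $h$. A visit to $s$ at step $h$ serves as one round of the game $Q_h(s,\cdot)/H$, with $\theta=\eta/H$. Use these rounds to run Algorithm 2 afresh for $n=2,4,8,\dots$
> 3. If no run at $s$ has finished, let $\pi_h(\cdot|s)$ be uniform and set $V^j_h(s)=H-h+1$. Otherwise, let $\pi_h(\cdot|s)$ be the last output script. Player $j$ uses its final probe to compute an estimate $\hat v^j$ of $\max_\psi\mathbb E_{a\sim\pi_h(\cdot|s)}Q^j_h(s,\psi\circ a)$, and sets $V^j_h(s)=\min\{H-h+1,\ \hat v^j+\eta+\mathfrak e\}$.
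>
> Output $\pi$.

All players see the states, so they agree on the schedule at every $(h,s)$. When uniform play does not reach every state, we repeat the pass and explore with the earlier outputs.

> **Algorithm 4: Backward passes with replay**
>
> Set $L=\lceil SH\log_2(1+K)\rceil$ and $B=\lfloor 2K/(H(L+1)(L+2))\rfloor$. Let $\pi^0$ be uniform.
>
> 1. For $\ell=1,\dots,L+1$, obtain $\pi^\ell$ from Algorithm 3 with $\Pi=(\pi^0,\dots,\pi^{\ell-1})$.
> 2. For $\ell\in[L]$, let $\underline N^\ell_h(s)$ be the smallest number of visits to $(h,s)$ among all blocks for step $h$ that followed $\pi^\ell$. Put $W^\ell_h(s)=1+\sum_{1\le i<\ell}\underline N^i_h(s)$.
> 3. Output the policy $\pi^\ell$, $\ell\in[L]$, that minimizes $\sum_{h,s}\underline N^\ell_h(s)/W^\ell_h(s)$.

Executing a correlated policy requires a shared random seed, as in Ma et al. (2023). Algorithm 4 uses this seed during training to replay its earlier outputs. Algorithm 3 with the uniform policy uses none.

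### 4.2 Convergence and Complexity Analysis

We begin with the guarantee for a single stage.

**Theorem 5** *In any normal-form game, Algorithm 2 uses $O(m^8A^7\iota^3n)$ rounds. With probability at least $1-2m^2e^{-\iota}$, its output satisfies*

$$
\max_j\operatorname{gap}^j(z)\le\frac{9mA^2}{n}+24m^2\theta .
$$

The next theorem is the counterpart of the first bound in (1). It concerns the state in which episodes start, since nothing can be learned about a start state that is never visited.

**Theorem 6** *Suppose that every episode starts at $s_1$. With probability at least $1-\delta$, the output $\hat\pi$ of Algorithm 4 satisfies*

$$
\operatorname{Gap}(\hat\pi,s_1)\le\frac{\rho H^2}{2}+\widetilde O\bigg(\frac{S^2H^4\big((mA)^9+SH\big)}{K}\bigg)+H\xi .
$$

The first term vanishes for singleton uncertainty sets. It accounts for states that a worst-case kernel reaches but training does not, an obstacle studied by Lu et al. (2024). Under sufficient exploration this term disappears for every uncertainty level, which is our main result.

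**Theorem 7** *Let the uncertainty sets be arbitrary, let $p>0$, and let $K$ be a multiple of $H$. Run Algorithm 3 with only the uniform policy in $\Pi$ and with $B=K/H$. With probability at least $1-\delta$, its output $\hat\pi$ satisfies*

$$
\max_s\operatorname{Gap}(\hat\pi,s)\le O\bigg(\frac{(mA)^9H^3\iota^3}{pK}\bigg)+H\xi .
$$

*In particular, if $\xi\le\epsilon/(2H)$, then $K=\widetilde O((mA)^9H^3p^{-1}\epsilon^{-1})$ episodes give an $\epsilon$-robust CE.*

Unlike in (1), the oracle error is not divided by the exploration parameter. For moderate accuracy, a standard bandit algorithm can replace Algorithm 2.

**Proposition 8** *Let $\eta=0$, $p>0$ and $\epsilon\le1$. For arbitrary uncertainty sets, a fully decentralized algorithm achieves $\max_s\operatorname{Gap}(\hat\pi,s)\le\epsilon+2H\mathfrak e$ with probability at least $1-\delta$ in $\widetilde O(A^2H^5p^{-1}\epsilon^{-2})$ episodes.*

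The following lower bounds serve as a benchmark for both rates.

**Theorem 9** *There are constants $c,\epsilon_0>0$ with the following property. Fix $H\ge1$, $0<p\le1/2$ and $\epsilon\le\epsilon_0$. Consider the $m$-player games with $S=A=2$, $D=\mathfrak e=\eta=0$ and state exploration $p$. Suppose that a possibly centralized algorithm finds an $\epsilon$-robust CE of each such game within $K$ episodes, with probability at least $3/4$.*

1. *If $m\ge\log_2(1/\epsilon)$, then $K\ge c/\big(p\,\epsilon\ln^3(1/\epsilon)\big)$.*
2. *If $m\ge\epsilon^{-2}$, then $K\ge c/(p\,\epsilon^2)$.*

By item 1, no bound polynomial in $m$ can improve the exponents of $\epsilon$ and $p$ in Theorem 7. By item 2, a bound of order $m^\gamma/\epsilon$ needs $\gamma\ge1/2$. We do not claim optimality in $m$, $A$ or $H$. All our bounds count episodes and not local computation.

**Technical novelty of Theorem 6 and Theorem 7.** Three obstacles arise from decentralization.

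- A sender does not know whether anyone hears it, or in which row of a script. Each bit therefore costs a replay of all records, which takes order $n$ rounds. The rate $1/n$ survives because the number of bits in a repair is only polylogarithmic in $n$.
- Players outside a component may be unable to learn its mixing weights. Keeping all $M$ candidate scripts would multiply the script length in every epoch. Steps 3 and 4 of Algorithm 1 merge them into one script of the original length, adding $O(d/n)$ to the gap.
- Influence depends on the script, so a repair can disturb players who earlier seemed unaffected. We show that each disturbance either enlarges an ancestor set or merges two components. This bounds the number of epochs by $2m-1$.

## 5 Conclusion

In this work, we showed that fully decentralized players can learn a robust CE at the optimal rate $\widetilde O(1/K)$, for uncertainty sets of any diameter under sufficient exploration. The method relies on all players following a common schedule, and it offers no regret guarantee against arbitrary opponents. It remains open to determine the best dependence on $m$, $A$ and $H$ at this rate.

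# Appendix

## Appendix A. Proof Sketch of Theorem 6 and Theorem 7

- A sum of $n$ bounded, centered, independent variables is at most 1 with constant probability (Lemma 10). A random script thus yields a cut of accuracy $1/n$, although it estimates expectations only to accuracy $n^{-1/2}$. This makes repairs succeed (Lemma 14).
- Components can exchange the necessary bits (Lemma 13), and disturbances die out (Lemma 15). Together these give Theorem 5.
- A state visited $N$ times therefore has a local error of order $1/N$ (Lemma 12). Local errors add up through the robust Bellman equation without any condition on $D$ (Lemma 11). It remains to count visits.

The lemmas are stated and proved in Appendix G.

## Appendix B. Proof of Proposition 4

For any $P\in\mathcal P_h(s,a)$, we have $1-\sum_{s'}\underline P_h(s'|s,a)=\sum_{s'}\big(P(s')-\underline P_h(s'|s,a)\big)\le SD$.

Robust V-learning plays uniformly in its first episode. Let $q_h\ge p_{\min}$ be the law of $s_h$ in that episode. Let $q'_h$ be the law of $s_h$ under uniform play in any episode, given the earlier episodes. If the kernel is fixed, then $q'_h=q_h$.

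In general, we may assume $HD<p_{\min}$. In both episodes, the law of $s_{h+1}$ given $s_h=s$ is a mixture of members of $\bigcup_a\mathcal P_h(s,a)$. These two laws therefore differ by at most $D$ in each entry. If $q'_h\ge\alpha q_h$ with $\alpha\ge0$, it follows that

$$
q'_{h+1}\ge\alpha q_{h+1}-D\ge(\alpha-D/p_{\min})\,q_{h+1}.
$$

Since $q'_1=q_1$, induction gives $q'_h\ge p_{\min}-HD$. ■

## Appendix C. Proof of Theorem 5

**Accuracy.** There are at most $2m^2$ repairs. By Lemma 14, with probability at least $1-2m^2e^{-\iota}$, each repaired script has gap at most $9mA^2/n+4\theta$ for every member of its component.

Fix a player $j$, and let $e$ be the last epoch in which its component is active. No record with listener $j$ created in epoch $e$ or later is audible. For epochs before the last, such a record would activate the component of $j$ again. For the last epoch, this is Lemma 15.

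In epoch $e$, the scripts $z[j,0],\dots,z[j,m]$ lead from the repaired script of $C(j)$ to $z'$. In each later epoch, they lead from $z$ to $z'$. Together they form a chain from the repaired script to the output, along which column $j$ is constant.

The chain has at most $(2m-1)(m-1)$ steps that change the script. Each is an inaudible record, so it changes the true table $U^j$ by at most $6\theta$ in each entry. It thus changes $\operatorname{gap}^j$ by at most $12\theta$. The bound follows from $4+12(2m-1)(m-1)\le24m^2$.

**Number of rounds.** There are at most $2m^3$ records, so a broadcast takes at most $2m^5An$ rounds. Every announced entry of $G_k$ or $G_{k,I}$ is a multiple of $1/n$ in $[-n,n]$, and takes $O(\iota)$ bits.

By Lemma 14, each halving creates at most $2mA^2$ intervals. In one epoch, a player therefore announces $O(mA^2\cdot M\cdot A^2\log n)$ entries, which takes $O(m^2A^6\iota^3)$ broadcasts. The remaining $O(\iota)$ broadcasts and $O(mM+m^2)$ probes cost less. Multiplying by the $2m-1$ epochs gives $O(m^8A^7\iota^3n)$ rounds. ■

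## Appendix D. Proof of Theorem 6

The algorithm uses $HB(L+1)(L+2)/2\le K$ episodes. If $B=0$, the claimed bound exceeds $H$ and holds for any policy. So assume $B\ge1$.

For a Markov policy $\pi$, define the sub-probability vectors

$$
\nu_1^\pi=\mathbf 1_{s_1},\qquad
\nu^\pi_{h+1}(s')=\sum_{s,a}\nu^\pi_h(s)\,\pi_h(a|s)\,\underline P_h(s'|s,a).
\tag{3}
$$

By induction on $h$, an episode that follows $\pi$ reaches $(h,s)$ with conditional probability at least $\nu_h^\pi(s)$, whichever kernels are used. Apply (7) to every block and state with $B\nu_h^\pi(s)\ge8\iota$. There are at most $SK$ such pairs. Hence, with probability at least $1-\delta/2$,

$$
B\nu^{\pi^\ell}_h(s)\le2\underline N^\ell_h(s)+8\iota\qquad\text{for all }\ell\in[L],\ h,\ s.
\tag{4}
$$

Next, a telescoping product gives

$$
\prod_{\ell=1}^L\prod_{h,s}\Big(1+\frac{\underline N^\ell_h(s)}{W^\ell_h(s)}\Big)
=\prod_{h,s}\Big(1+\sum_{\ell=1}^L\underline N^\ell_h(s)\Big)\le(1+K)^{SH}\le2^L .
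$$

For some $\ell$, the inner product on the left is at most 2. Since $\prod(1+x)\ge1+\sum x$ for nonnegative terms, the selected index $\ell$ satisfies $\sum_{h,s}\underline N^\ell_h(s)/W^\ell_h(s)\le1$.

Pass $\ell$ visits $(h,s)$ at least $W^\ell_h(s)-1$ times. Also $\min\{1,\kappa/N\}\le2\kappa/(N+1)$ for $\kappa\ge1$. The local errors of Lemma 12 in this pass thus satisfy $\beta_h(s)\le\min\{H,\,2H\kappa/W^\ell_h(s)\}$. Together with (4), this yields

$$
\sum_{h,s}\nu^{\pi^\ell}_h(s)\beta_h(s)\le\frac{4H\kappa+8SH^2\iota}{B}.
$$

The theorem follows from Lemma 11(ii), since $\kappa=\widetilde O((mA)^9)$ and $1/B=\widetilde O(S^2H^3/K)$. ■

## Appendix E. Proofs of Theorem 7 and Proposition 8

**Proof of Theorem 7.** If $pB<8\iota$, the bound exceeds $H$ and is trivial. Otherwise, (7) shows that every $(h,s)$ is visited at least $pB/2$ times in the block for step $h$, with probability at least $1-SHe^{-\iota}\ge1-\delta/2$. Lemma 12 then gives $\beta_h(s)\le2H\kappa/(pB)$. By Lemma 11(i), the gap is at most $2\kappa H^3/(pK)+H\xi$. ■

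**Proof of Proposition 8.** We use the bandit algorithm of Jin et al. (2021), whose guarantee is restated as Lemma 17 of Ma et al. (2023), with its horizon parameter set to one. Let $\omega_i=2i/(t(t+1))$. Suppose that adaptive losses $\ell_i\in[0,1]^A$ are observed through unbiased bandit feedback in $[0,1]$. Then the distributions $x_i$ of this algorithm satisfy, with probability at least $1-\delta'$,

$$
\max_\psi\sum_{i=1}^t\omega_i\sum_bx_i(b)\big(\ell_i(b)-\ell_i(\psi(b))\big)=O\Big(A\sqrt{\ln(2A/\delta')/t}\Big).
$$

Run the backward pass with the uniform policy. On the first $t$ visits to $(h,s)$, let each player run this algorithm with loss $1-Q^j_h/H$. Let $a_i$ be the joint action at visit $i$, and set

$$
\pi_h(\cdot|s)=\sum_i\omega_i\bigotimes_jx_i^j,\qquad \hat v^j=\sum_i\omega_iQ_h^j(s,a_i).
$$

Since $\sum_i\omega_i^2\le2/t$, the regret bound and the Azuma–Hoeffding inequality give a number $\gamma=O\big(HA\sqrt{\ln(2mSHA/\delta)/t}\big)$ with the following property. With probability at least $1-\delta/2$, for all $j,h,s$, no map $\psi$ gains more than $\gamma$ in the game $Q_h(s,\cdot)$, and $|\hat v^j-\mathbb E_\pi Q_h^j(s,a)|\le\gamma$.

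The tables $V_h^j(s)=\min\{H-h+1,\hat v^j+2\gamma+\mathfrak e\}$ then satisfy (8) with $\beta_h(s)=3\gamma$. Choose $t=\widetilde O(A^2H^4\epsilon^{-2})$ so that $3H\gamma\le\epsilon$ and $t\ge4\ln(2SH/\delta)$. By (7), blocks of size $\lceil2t/p\rceil$ supply all the visits with probability at least $1-\delta/2$. Lemma 11(i) completes the proof. ■

## Appendix F. Proof of Theorem 9

Embed a normal-form game with actions $\{0,1\}$ as follows. There are two absorbing states, with initial probabilities $p$ and $1-p$. The rewards at step 1 in the first state are the payoffs, and all other rewards are zero. Only episodes that start in the first state carry information, and each reveals the payoffs of one joint action. By Markov's inequality, we obtain an algorithm that makes at most $T=12pK$ payoff queries and outputs an $\epsilon$-CE with probability at least $2/3$.

### F.1 Proof of Item 1

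As in Hart and Nisan (2018), we encode games by flows on a hypercube. Step 2 below combines the adversary argument of Aaronson (2006) with routing through a random intermediate vertex (Valiant and Brebner, 1981).

Let $k$ be the largest integer with $3200k^22^k<1/\epsilon$. Then $k\le m$. We use $k$ players, and the others have zero payoffs and no effect. Since $2^k\ge1/(6400(k+1)^2\epsilon)$, it suffices to rule out $T\le2^k/(200(k+1))$.

A *flow* $f$ is an antisymmetric function on the directed edges of $\{0,1\}^k$. Norms count each edge once. Let $a\oplus j$ be $a$ with bit $j$ flipped, and put $\operatorname{div}f(a)=\sum_jf(a,a\oplus j)$. The game of $f$ has payoffs $u^j(a)=(1-f(a,a\oplus j))/2$. Under a distribution $\mu$, the gain of player $j$ from always playing $1-b$ is

$$
\Gamma_{j,b}(f)=\sum_{a:\,a^j=b}\mu(a)f(a,a\oplus j).
$$

We say that $\mu$ *solves* $f$ if all these gains are at most $\epsilon$. Query answers are clipped to $[0,1]$, so the algorithm is defined for every flow. Let $\mathcal Q(f)$ be its set of queries. All runs below share the same internal randomness.

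**Step 1: The distribution.** Let $R_{v,w}$ be the unit flow along the path from $v$ to $w$ that fixes bits in increasing order. Put $F_v=2^{-k}\sum_aR_{a,v}$. Then

$$
\operatorname{div}F_v=2^{-k}-\mathbf 1_v,\qquad\|F_v\|_2\le\sqrt k,\qquad\|F_v\|_\infty\le1 .
$$

Let $Z$ be a standard Gaussian vector in the subspace of divergence-free flows, and let $\alpha=1/(1600k)$. Denote by $\mathcal D_v$ the law of $\alpha F_v+Z/(8\sqrt k)$.

Draw $v$ uniformly and $f\sim\mathcal D_v$. Each entry of $Z$ has variance at most 1, so $\mathbb P(\|f\|_\infty>1)\le k2^ke^{-8k}\le0.01$. The algorithm therefore solves $f$ with probability at least $0.66$.

We will use the following *shift property*. Let $\operatorname{div}R=\mathbf 1_v-\mathbf 1_w$ and $\|R\|_2\le2\sqrt k$. Then $\mathcal D_v$ shifted by $\alpha R$ is within total variation $0.01$ of $\mathcal D_w$. Indeed, $F_v+R-F_w$ is divergence-free and has norm at most $4\sqrt k$. The two Gaussian means thus differ by at most $32k\alpha=0.02$ standard deviations.

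**Step 2: The vertex $v$ is rarely queried.** Draw $x$ and $w$ uniformly and independently of everything else. Let $f'=f+\alpha(R_{v,x}+R_{x,w})$, and let $I_1,I_2$ be the vertex sets of the two paths. The runs on $f$ and $f'$ make the same queries up to and including the first query in $I_1\cup I_2$. Hence $v\in\mathcal Q(f)$ implies that $\mathcal Q(f)$ meets $I_2$ or that $\mathcal Q(f')$ meets $I_1$.

Each of the $k+1$ positions on a bit-fixing path between independent uniform endpoints is uniform. Since $(x,w)$ is independent of $f$, the first event has probability at most $T(k+1)2^{-k}\le0.005$. For the second event, the shift property lets us replace $f'$ by a draw from $\mathcal D_w$ at a cost of $0.01$. That draw is independent of $(v,x)$, so the same estimate applies. Thus $\mathbb P(v\in\mathcal Q(f))\le0.02$.

**Step 3: A neighbouring game.** Let $v^*=v\oplus1$ and $f^*=f+\alpha R_{v,v^*}$. By the shift property, the laws of $(v^*,f^*)$ and $(v,f)$ are within total variation $0.01$. So the algorithm solves $f^*$ with probability at least $0.65$, and $\mathbb P(v^*\in\mathcal Q(f^*))\le0.03$.

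The two games differ only at $v$ and $v^*$. The two runs can therefore differ only if $v\in\mathcal Q(f)$ or $v^*\in\mathcal Q(f^*)$. With probability at least $0.66+0.65-1-0.05>0$, a single $\mu$ solves both flows.

However, $\sum_{j,b}\Gamma_{j,b}(f)=\alpha2^{-k}-\alpha\mu(v)$ and $\Gamma_{1,v^1}(f^*)=\Gamma_{1,v^1}(f)+\alpha\mu(v)$. Therefore

$$
\Gamma_{1,v^1}(f^*)+\sum_{(j,b)\ne(1,v^1)}\Gamma_{j,b}(f)=\alpha2^{-k}>2k\epsilon .
\tag{5}
$$

The left side has $2k$ terms, each at most $\epsilon$. This is a contradiction. ■

### F.2 Proof of Item 2

Let $\gamma=3\epsilon$, draw $b\in\{0,1\}^m$ uniformly, and set

$$
u^j(a)=\tfrac12+\gamma\mathbf 1\{a^j=b^j\}+Z^j(a^{-j}).
$$

The variables $Z^j(a^{-j})$ are independent with density $q(x)=96(\frac14-|x|)_+^2$. Payoffs lie in $[0,1]$ for $\epsilon\le1/12$. Any $\epsilon$-CE gives $a^j=b^j$ probability at least $2/3$, and so determines $b^j$.

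We may assume that no query is repeated. Let $E_j$ be the event that two queries differ exactly in coordinate $j$. Choose one such pair for every $j$ for which $E_j$ occurs. These edges form a forest on the queries, because a cycle in the hypercube uses each direction an even number of times. Hence some $j$ has $\mathbb P(E_j)\le T/m$.

Stop the algorithm just before the query that would cause $E_j$. Condition on its internal randomness and on the other players' payoffs. Each answer then contains a fresh variable $Z^j$, and the two values of $b^j$ give laws that differ by a shift of $\gamma$.

Since $\int((\sqrt q)')^2=48$, the Hellinger affinity of these two laws is at least $1-24\gamma^2$. The affinity of the two transcript laws is then at least $(1-24\gamma^2)^T$, so their total variation distance is at most $7\gamma\sqrt T$. Therefore

$$
\tfrac23\le\tfrac12+\tfrac72\gamma\sqrt T+T/m .
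\tag{6}
$$

With $m\ge\epsilon^{-2}$, this forces $T=\Omega(\epsilon^{-2})$. ■

## Appendix G. Supporting Lemmas

We use two standard facts. First, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Second, suppose that each of the indicators $I_1,\dots,I_N$ equals 1 with conditional probability at least $q$ given the past. Then the Chernoff bound gives

$$
\mathbb P\Big(\sum_iI_i\le qN/2\Big)\le e^{-qN/8}.
\tag{7}
$$

The next lemma is a special case of an inequality of Feige (2006), with a weaker constant. We include a proof by the fourth moment method (Berger, 1997).

**Lemma 10** *If $X$ is a sum of independent centered variables in $[-1,1]$, then $\mathbb P(X\le1)\ge1/16$.*

**Proof** Let $s^2=\mathbb EX^2$. If $s\le1$, Cantelli's inequality gives $\mathbb P(X>1)\le1/2$. If $s>1$, then $\mathbb EX^4\le s^2+3s^4\le4s^4$. Hölder's inequality gives $\mathbb E|X|\ge s^3/(\mathbb EX^4)^{1/2}\ge s/2$. Since $X$ is centered, $s/4\le\mathbb E\max\{-X,0\}\le s\sqrt{\mathbb P(X<0)}$. ■

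### G.1 Lemmas on Robust Values

**Lemma 11** *Let $\pi$ be Markov, let $V^j_h$ take values in $[0,H-h+1]$ for $h\le H+1$, and put $q^j_h(s,a)=r_h^j(s,a)+\sigma_{h,s,a}(V^j_{h+1})$. Suppose that $\beta_h(s)\ge0$ and that, for all $j,h,s$,*

$$
\max_\psi\mathbb E_{a\sim\pi_h(\cdot|s)}q_h^j(s,\psi\circ a)\ \le\ V^j_h(s)\ \le\ \mathbb E_{a\sim\pi_h(\cdot|s)}q^j_h(s,a)+\beta_h(s)+\xi .
\tag{8}
$$

*Then, with $\nu^\pi$ as in (3),*

*(i) $\max_s\operatorname{Gap}(\pi,s)\le\sum_h\max_s\beta_h(s)+H\xi$;*

*(ii) $\operatorname{Gap}(\pi,s_1)\le\sum_{h,s}\nu^\pi_h(s)\beta_h(s)+\rho H^2/2+H\xi$.*

**Proof** Fix $j$ and omit it. For $\zeta>0$, choose $P\in\mathcal P$ that attains every $\sigma_{h,s,a}(V_{h+1})$ within $\zeta$. Given the history, a modification acts as a mixture of maps $\psi$ on a fresh recommendation. Under $\phi\circ\pi$ and $P$, the first inequality in (8) thus gives

$$
\mathbb E[r_h+V_{h+1}(s_{h+1})\mid\text{history up to }s_h]\le V_h(s_h)+\zeta .
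$$

Summing over steps and letting $\zeta\to0$ shows that $\boldsymbol V_{\phi\circ\pi,1}\le V_1$, and likewise $\boldsymbol V_{\pi,h}\le V_h$. Hence $\Delta_h=V_h-\boldsymbol V_{\pi,h}$ lies in $[0,H-h+1]$, and $\Delta_1$ bounds the gain of player $j$.

By (2) and the second inequality in (8),

$$
\Delta_h(s)\le\beta_h(s)+\xi+\mathbb E_{a\sim\pi_h(\cdot|s)}\sup_{P\in\mathcal P_h(s,a)}\langle P,\Delta_{h+1}\rangle .
$$

For (i), bound the supremum by $\max_{s'}\Delta_{h+1}(s')$. For (ii), bound it by $\langle\underline P_h(\cdot|s,a),\Delta_{h+1}\rangle+\rho(H-h)$. Unrolling the recursion proves both claims. ■

**Lemma 12** *There is a number $\kappa=O((mA)^9\iota^3)$, $\kappa\ge1$, with the following property. With probability at least $1-\delta/2$, every pass of Algorithm 3 within the $K$ episodes satisfies (8) with $\beta_h(s)=H\min\{1,\kappa/N_h(s)\}$. Here $N_h(s)$ counts the visits to $(h,s)$ in the blocks of that pass for step $h$.*

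**Proof** Pad a run of Algorithm 2 to exactly $\tau n$ rounds, where $\tau=O(m^8A^7\iota^3)$, and put $\kappa=36mA^2\tau$. The stage game is fixed during a run, because $V_{h+1}$ is fixed. At most $K$ runs start, and a finished run has $n\le K$. For the analysis, extend interrupted runs by error-free rounds. By Theorem 5 and a union bound, all finished runs succeed with probability at least $1-2m^2Ke^{-\iota}\ge1-\delta/2$.

We have $|Q_h^j-q_h^j|\le\mathfrak e$ and $0\le q_h^j\le H-h+1$. Also, $\hat v^j$ has error at most $\eta$. These facts give the first inequality in (8).

The second inequality is trivial if $N_h(s)\le\kappa$. Otherwise some run has finished, and the last finished run has $4\tau n>N_h(s)$. Theorem 5, scaled by $H$, gives

$$
V^j_h(s)\le\mathbb E_{a\sim\pi_h(\cdot|s)}q_h^j(s,a)+\frac{9mA^2H}{n}+24m^2\eta+2\eta+2\mathfrak e .
$$

The terms after the expectation sum to at most $H\kappa/N_h(s)+\xi$. ■

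### G.2 Key Lemmas to Handle Decentralization

**Lemma 13** *Suppose that each player holds a bit. After $m^2$ sweeps, each player $j$ can know the bits of all players in $\operatorname{Anc}(j)$. With $O(\log(2m))$ such broadcasts, it can determine $\operatorname{Anc}(j)$ and $C(j)$.*

**Proof** In a replay of $(i,j,w,w')$, only player $i$ needs to know which script is played. The new observed table is within $2\theta$ of the stored table of that script. If the record is audible, it is more than $2\theta$ away from the other stored table. A sweep thus delivers bits without error along every edge.

For each source $k$ in turn, let $k$ start with its bit and all others with 0. Perform $m$ sweeps. After each, a player replaces its bit by the maximum of that bit and the bits it received. Player $j$ ends with 1 exactly when $k\in\operatorname{Anc}(j)$ and the bit of $k$ is 1.

Broadcasting all ones reveals $\operatorname{Anc}(j)$ to player $j$. Each player then broadcasts the size of its ancestor set. For $k\in\operatorname{Anc}(j)$, we have $\operatorname{Anc}(k)\subseteq\operatorname{Anc}(j)$, with equality exactly when $k\in C(j)$. ■

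The second half of the next proof uses the rounding idea of Beck and Fiala (1981), in the interval-halving form used by Alon and Graur (2021) for necklace splitting.

**Lemma 14** *Algorithm 1 creates at most $2d$ intervals per halving, and its output $w$ agrees with $z$ outside $C$. Given the past, with probability at least $1-e^{-\iota}$,*

$$
\operatorname{gap}^j(w)\le9mA^2/n+4\theta\qquad\text{for all }j\in C .
$$

**Proof** The $j$-th blocks of $g(a)$ and of its estimate vanish outside row $a^j$. So for every $y\in Y$,

$$
|\langle y,g(a)\rangle|\le1,\qquad|\langle y,\hat g_{k,t}\rangle|\le1,\qquad|\langle y,\hat g_{k,t}-g(w^k_t)\rangle|\le2\theta+2/n .
\tag{9}
$$

*Cuts are frequent.* Stationarity of $x=x^j(y)$ means that $\sum_bx_by^j_{b,c}=x_c\sum_by^j_{c,b}$ for every $c$. For every fixed $a^{-j}$, this gives the identity of Hart and Schmeidler (1989):

$$
\mathbb E_{a^j\sim x}\langle y^j,g(a)^j\rangle=\sum_{b,c}x_by^j_{b,c}\big(u^j(c,a^{-j})-u^j(b,a^{-j})\big)=0 .
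$$

Given the past, the $n$ variables $\langle y_k,g(w_t^k)\rangle$ are therefore independent and centered, whatever the columns outside $C$ are. By Lemma 10 and (9), iteration $k$ makes a cut with conditional probability at least $1/16$, for any choice of observation errors. By (7), there are more than $4mA^2\iota\ge4d\ln n$ cuts with probability at least $1-e^{-\iota}$. Assume this event.

*The mixture is accurate.* By the minimax theorem, the minimum in step 2 equals $v=\max_{y\in Y}\min_k\langle y,G_k\rangle$. Let $y^*$ attain this maximum, and suppose that $v>5+2n\theta$. Then no $G_k$ is zero.

By (9), every point $y$ of $(1-\frac1n)y^*+\frac1nY$ satisfies $\langle y,G_k\rangle\ge v-2>3+2n\theta$ for all $k$. This set survives every cut, and its volume is $n^{-d}\operatorname{vol}(Y)>0$. But Grünbaum's theorem leaves at most a fraction $(1-1/e)^{4d\ln n}<n^{-d}$ of the volume. Hence $v\le5+2n\theta$.

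*Merging preserves accuracy.* Step 3 keeps the sum of $\lambda_{I,k}G_{k,I}$ over all intervals and all $k$ equal to $\sum_k\lambda_kG_k$. If a halving creates $q$ intervals, the polytope is defined by nonnegativity and $q+d$ equations. A vertex has at most $q+d$ nonzero entries, and each interval needs at least one. So at most $d$ intervals remain fractional, and the next halving creates at most $2d$.

After $\log_2n$ halvings, the fractional intervals are single rows. By (9), rounding them in step 4 changes the inner product with any $y\in Y$ by at most $2d$. Replacing the estimates by the true vectors adds at most $2n\theta+2$. Therefore

$$
\max_{y\in Y}\Big\langle y,\sum_tg(w_t)\Big\rangle\le7+2d+4n\theta\le9mA^2+4n\theta .
$$

Taking $y^j_{b,c}=\mathbf 1\{\psi(b)=c\}$ and all other blocks zero gives the bound on $\operatorname{gap}^j(w)$. Finally, every $w^k$ agrees with $z$ outside $C$, and hence so does $w$. ■

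**Lemma 15** *No record created in epoch $2m-1$ is audible.*

**Proof** Let $\operatorname{Anc}_e$ and $C_e$ refer to the influence graph at the start of epoch $e$, and let $\chi_e$ be its number of components. Define activity in a fictitious epoch $2m$ by the usual rule. We claim that whenever $C_e(j)$ is active,

$$
|\operatorname{Anc}_e(j)|+m-\chi_e\ge e .
\tag{10}
$$

The left side is the same for all members of a component. For $e=1$, it equals 1.

Consider a component that is active in epoch $e+1$. It contains the listener $j$ of an audible record created in epoch $e$, with some sender $i$. The two scripts of this record differ, since two probes of the same script agree within $2\theta$. By their construction, $i\notin C_e(j)$ and column $i$ changed in epoch $e$. So $C_e(i)$ was active, and (10) holds for $i$ and $e$ by induction.

Edges are never removed, and the edge $i\to j$ is now present. Hence

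$$
\operatorname{Anc}_{e+1}(j)\supseteq\operatorname{Anc}_e(i)\cup\{j\},\qquad\chi_{e+1}\le\chi_e .
$$

If $j\notin\operatorname{Anc}_e(i)$, then $|\operatorname{Anc}_{e+1}(j)|\ge|\operatorname{Anc}_e(i)|+1$. Otherwise, the edge $i\to j$ closes a cycle through two distinct components, so $\chi_{e+1}\le\chi_e-1$. In both cases, (10) holds for $j$ and $e+1$.

The left side of (10) is at most $2m-1$. No component can therefore be active in epoch $2m$, which proves the lemma. ■
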